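# Which Trajectories Can a Multi-Domain Biped Track? A Friction Criterion and a Sharp Torque–Accuracy Law under a Lie-Bracket Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A robot walking among people must reach prescribed positions at prescribed times. Existing global-position tracking (GPT) controllers start from a desired motion that is assumed to be feasible. This paper determines which motions can be tracked by the exact full-order model of a three-dimensional biped with actuated joints and unilateral, non-slipping contact on flat ground. The main hypothesis is a rank condition on postures, called regularity, which is generic for humanoids with six-joint legs and three-axis arms. A finite-horizon kinematic plan through regular postures can be tracked to arbitrary accuracy, given enough torque, if and only if its center of mass obeys the friction cone. The length of its underactuated phases is irrelevant. If the plan obeys the cone but is dynamically infeasible, the least whole-body error under a large torque limit $U$ has exact order $U^{-1/3}$, and this order is attained with zero global-position error. Under a friction margin, an explicit feedback law gives local exponential GPT. Given one balanced regular posture, we construct heel-toe gaits along every smooth path with bounded derivatives whose peak acceleration is below $\mu g$, and this threshold is sharp. A second construction, for robots that can lean far enough and for slowly varying accelerations and headings, needs no arms.*

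## 1 Introduction

In heel-toe walking, the contact with the ground changes several times per step. The robot passes from a flat support foot (full actuation), to a foot rolling about its toe (underactuation), to double support (over actuation). Global-position tracking (GPT) asks such a robot to follow a trajectory in the world with the prescribed timing.

Several controllers address parts of this problem. Zhao et al. [2] and Hamed et al. [3] stabilized periodic multi-domain gaits, which leaves the timing free. Gu et al. [4] achieved GPT for fully actuated walking. Xiong et al. [5] obtained bounded position errors on an underactuated robot by step planning, assuming a feasible speed profile.

The starting point of this paper is the work of Gao, Barhydt, Niezrecki, and Gu [1] on GPT for three-domain walking. Their conditions for local Lyapunov stability require high gains and desired trajectories that nearly respect the impact dynamics. They place no friction constraint on the contact forces, and they identify a long underactuated phase as a limitation. These studies leave a prior question open: *which trajectories can the robot track at all, and what does underactuation cost?*

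Feasibility has mostly been studied through reduced models. Wensing et al. [6] explain that motions of the centroidal model need not be realizable by the whole body. Caron et al. [7] note that torque limits and bounded joint ranges restrict the attainable zero-moment points (ZMPs), and Pratt et al. [8] represent these limits by a flywheel with bounded angle. Kurtz et al. [9] relate a pendulum template to a full model by approximate simulation. The closest existence result is that of Dalibard et al. [10], who approximate statically balanced sliding paths by rapid stepping. Their argument uses the cart-table model and does not prescribe the timing.

We borrow several ideas. Wieber [11] stressed that angular momentum, unlike linear momentum, is nonholonomic, and Saccon et al. [12] expressed this through a curvature condition. The approximation of arbitrary curves by Lie-bracket motions is due to Sussmann and Liu [13] and Lafferriere and Sussmann [14]. Grushkovskaya and Zuyev [15] gave a sampled feedback version, and Jean [16] estimated the complexity of such approximations. Our stepping construction develops the idea of [10].

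The contributions, all for an exactly known model, are the following.

- (a) A necessary and sufficient condition for arbitrarily accurate tracking of a finite-horizon plan through regular postures, when torques may be large. The condition involves only friction.
- (b) The exact order $U^{-1/3}$ of the optimal whole-body error, as the torque limit $U$ grows, for every such plan that meets the condition but is dynamically infeasible.
- (c) A feedback law giving local exponential GPT with admissible contact forces for uniformly regular plans with a friction margin. It needs neither high output gains nor short underactuated phases.
- (d) Existence of full-order three-domain gaits at any speed along paths inside the friction circle, given either one balanced regular posture or, for slowly varying accelerations and headings, a family of leaning postures.
- (e) The exact order $\delta^2/\epsilon^3$ of the torque needed to stay within $\epsilon$ of an unbalanced regular toe stance for a time $\delta$.

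Section 2 gives the model, Section 3 the controller, and Section 4 the main theorems. Section 5 constructs gaits for a given path, and Section 6 treats long underactuated phases. Sections 7 and 8 discuss the limitations and conclude. Appendix A contains all proofs.

## 2 FULL-ORDER DYNAMIC MODELING WITH CONTACT CONSTRAINTS

This section adds the contact-force constraints to the floating-base model used in [1].

### 2.1 Generalized Coordinates

The robot is a tree of rigid links with $n$ revolute joints and total mass $m$. Its configuration $q$, also called its posture, lies in an open set $\mathcal Q\subset\mathbb R^3\times SO(3)\times\mathbb T^n$. This set encodes joint limits and collision avoidance, excludes a base pitch of $\pm90^\circ$, and is invariant under the planar motions $SE(2)$. The vector $\dot q\in\mathbb R^{n+6}$ contains the world-frame linear and angular velocities of the base and the joint rates.

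We write $(x_b,y_b,\psi_b)$ for the horizontal position and yaw of the base, $c(q)$ for the center of mass (CoM), and $\gamma_1(q),\gamma_2(q)\in\mathbb R^3\times SO(3)$ for the foot poses. The angular momentum about the CoM is $L=A(q)\dot q$. The upward unit vector is $e_z$.

On any product of lines, circles, and copies of $SO(3)$, let $x\ominus x'$ be the componentwise logarithmic difference. Its norm is the distance between $x$ and $x'$. Compactness of a set of postures is understood up to horizontal translation. Units are fixed, and $C$ denotes a positive constant that may change from line to line.

### 2.2 Walking Domains

We assume the following.

- (A1) The ground is flat. Each sole is a rectangle, and contact occurs only at the heel and toe corners $p_1(q),\dots,p_8(q)$.
- (A2) A corner in contact does not slip, and its contact force lies in the cone $K=\{f:\|(f_x,f_y)\|\le\mu f_z\}$, where $\mu>0$.
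- (A3) All $n$ joints are actuated, and the inertia matrix is positive definite.

A domain is specified by the set $\mathcal C$ of corners on the ground. In the full actuation (FA) domain, $\mathcal C$ is one sole. In the underactuation (UA) domain, it is one toe edge. In the over actuation (OA) domain, it is the trailing toe edge together with the leading heel edge.

### 2.3 Hybrid Dynamics, Admissible Motions, and Plans

Within a domain,

$$M(q)\ddot q+N(q,\dot q)=Bu+\sum_{j\in\mathcal C}J_j^Tf_j,\qquad B=\begin{bmatrix}0\\ I_n\end{bmatrix},\tag{1}$$

where $J_j$ is the Jacobian of $p_j$ and $N$ collects the velocity and gravity terms. The six unactuated rows of Eq. (1) are equivalent to [6, Sec. IV-A]

$$m(\ddot c+ge_z)=\sum_{j\in\mathcal C}f_j,\qquad \dot L=\sum_{j\in\mathcal C}(p_j-c)\times f_j.\tag{2}$$

An **admissible motion** is a continuous curve in $\mathcal Q$, with no corner below the ground, that has a locally finite set of switching instants. Between these instants, $\mathcal C$ is constant, $\dot q$ is Lipschitz, and Eq. (1) and (A2) hold almost everywhere. At a switching instant, $\dot q$ may jump because of ground impulses lying in $K$.

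A **plan** is a smooth curve $\bar q(t)$ in $\mathcal Q$ that meets only the kinematic requirements. No corner is below the ground, the contact set is nonempty and piecewise constant, and corners in contact are at rest. A plan need not satisfy any dynamic equation or ZMP condition. Bars denote values along the plan, and

$$\bar f(t):=m(\ddot{\bar c}(t)+ge_z)$$

is the total ground force that it demands.

## 3 CONTROLLER DESIGN

This section constructs a controller with the same output in every domain. It commands the CoM, the global position, and the feet, and absorbs the resulting angular momentum through small loops of the remaining joints.

### 3.1 Output Function and Regular Postures

Let

$$\eta=(c,x_b,y_b,\psi_b),\qquad h=(\eta,\gamma_1,\gamma_2),\qquad D=\begin{bmatrix}J_h\\ A\end{bmatrix},$$

where $J_h$ is the Jacobian of $h$. Where $D$ has full row rank, set $H=D^T(DD^T)^{-1}$ and $P=I-HD$. The columns $X_1,\dots,X_{n+6}$ of $P$ are vector fields that fix $h$ and carry no angular momentum. We use the convention $[X,Y]=(\partial Y)X-(\partial X)Y$.

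A posture is **regular** if $D$ has full row rank and

$$\operatorname{span}\{X_i,\ [X_i,X_j]\}=\ker J_h.\tag{3}$$

Regularity is an open condition and is invariant under $SE(2)$.

**Proposition 1 (Genericity of regular postures).** *Suppose the robot has two six-joint legs and two arms, forming four disjoint chains. Let $q_0$ be a posture at which both leg Jacobians are invertible and each arm has three joints with linearly independent axes. Then, for all link inertial parameters outside a proper algebraic subset, $q_0$ is regular and the regular postures form an open subset of $\mathcal Q$ of full measure.*

**Rationale of proof:** Regularity is the nonvanishing of a function that is polynomial in the inertial parameters. Appendix A.1 checks it for one choice of parameters by counter-rotating the hands. ∎

### 3.2 Output and Contact-Force Commands

**Foot references.** If the robot starts at the state of the plan, we take $\hat\gamma_i=\bar\gamma_i$. Otherwise, suppose it starts in an FA domain with foot 1 flat and at rest. Then $\gamma_1(q(0))=\exp(\xi)\,\bar\gamma_1(0)$ for a planar twist $\xi$, and we set

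$$\hat\gamma_1=\exp(\beta_1(t)\xi)\,\bar\gamma_1,\qquad \hat\gamma_2\ominus\bar\gamma_2=\beta_2(t)(x_0+tx_1).\tag{4}$$

Here $x_0,x_1$ are the initial value and derivative of $\gamma_2\ominus\bar\gamma_2$. The smooth cutoff $\beta_i$ equals 1 near $t=0$ and drops to 0 strictly within the first swing of foot $i$.

These references match the initial poses and velocities of the feet. They tend to $\bar\gamma_i$ in $C^2$ as the initial error tends to zero. For small errors they have the planned contact schedule, with the contacting corners at rest.

**Output acceleration.** Let $\tilde\eta=\eta\ominus\bar\eta$, and let $K_p,K_d$ be any positive-definite diagonal matrices. The commanded output acceleration $v$ consists of $\ddot{\bar\eta}-K_p\tilde\eta-K_d\dot{\tilde\eta}$ and the accelerations of $\hat\gamma_1,\hat\gamma_2$. Its CoM component is $v_c$.

**Contact forces.** Choose piecewise continuous weights $\lambda_j(t)\ge0$ that sum to one and vanish outside the planned contact set. Define

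$$f=m(v_c+ge_z),\qquad f_j=\lambda_jf+f_j^0(t),\qquad v_L=\sum_j(p_j-c)\times f_j.\tag{5}$$

The internal forces $f_j^0$ are piecewise continuous and sum to zero. They may be taken to be zero until Section 5.

### 3.3 Input-Output Linearizing Control

Given an auxiliary signal $w(t)\in\mathbb R^{n+6}$, the control law is

$$\ddot q_{\rm cmd}=H\Big(\begin{bmatrix}v\\ v_L\end{bmatrix}-\dot D\dot q\Big)+P\big(\dot w-(\dot P+I)(\dot q-w)\big),\tag{6}$$

$$u=B^T\Big(M\ddot q_{\rm cmd}+N-\sum_jJ_j^Tf_j\Big).\tag{7}$$

### 3.4 Posture Loop

The signal $w$ is a sampled feedback with parameters $\epsilon,\kappa\in(0,1]$ and $b\ge1$. Starting from $t_0=0$, the sampling instants are

$$t_{k+1}=t_k+\tau_k,\qquad \tau_k=\kappa\epsilon^2/b_k,\qquad b_k=b+\|L(t_k)\|.$$

At time $t_k$, project $\bar q(t_k)\ominus q(t_k)$ orthogonally onto $\ker J_h$. Using Eq. (3), write the projection with least-norm coefficients as

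$$\sum_i\sigma_iX_i+\sum_{i<j}\sigma_{ij}[X_i,X_j].$$

Next form a list of moves $(i_l,d_l)$, $l=1,\dots,\ell$, where $(i,d)$ means flowing along $X_i$ for time $d$:

- (i) Each $i$ contributes the move $(i,\sigma_i)$.
- (ii) Each pair $i<j$ contributes the four moves $(i,d),(j,d'),(i,-d),(j,-d')$, where $d=\sqrt{|\sigma_{ij}|}$ and $d'=d\operatorname{sgn}\sigma_{ij}$.

Fix smooth nonnegative bumps $\omega_1,\dots,\omega_\ell$ of unit integral with consecutive disjoint supports in $(0,1)$. With $\mathbf e_i$ the standard basis vectors, set

$$w(t)=\frac1{\tau_k}\sum_{l=1}^{\ell}d_l\,\omega_l\Big(\frac{t-t_k}{\tau_k}\Big)\mathbf e_{i_l},\qquad t\in[t_k,t_{k+1}].\tag{8}$$

## 4 CLOSED-LOOP ANALYSIS AND TRACKABILITY

This section bounds the cost of the proposed controller and shows that no controller achieves a better order.

### 4.1 Closed-Loop Dynamics

**Proposition 2 (Cascade structure).** *Suppose the foot references are as in Section 3.2 and have the planned contact schedule. As long as $D$ has full row rank, the closed loop satisfies*

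$$\ddot{\tilde\eta}+K_d\dot{\tilde\eta}+K_p\tilde\eta=0,\qquad \gamma_i=\hat\gamma_i,\qquad \dot L=v_L,\tag{9}$$

*with no jumps at domain transitions. Thus $y(t):=h(q(t))$ and $L(t)$ are determined in advance by Eq. (9), independently of $w$. Moreover,*

$$\dot q=H\begin{bmatrix}\dot y\\ L\end{bmatrix}+Pw+\tilde w,\qquad \|\tilde w(t)\|\le\|\dot q(0)\|.\tag{10}$$

*The motion is admissible if every $f_j$ lies in $K$.*

**Rationale of proof:** The commands satisfy Eq. (2), so the torque in Eq. (7) realizes them in every domain, including UA. See Appendix A.2. ∎

### 4.2 Boundedness of the Posture Error

**Proposition 3 (Posture and torque bounds).** *Let the plan lie in a compact set $\mathcal K$ of regular postures. There are $\kappa,\epsilon_0,C>0$, depending only on the robot and $\mathcal K$, with the following property. Suppose that $\epsilon\le\epsilon_0$, that*

$$\|q(0)\ominus\bar q(0)\|\le\epsilon^2,\qquad \|y(t)\ominus h(\bar q(t))\|\le\kappa\epsilon^2\quad\text{for all }t,$$

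*and that $b$ bounds the norms of $\dot q(0)$, $\dot{\bar q}$, $\dot y$, $\ddot y$, $\dot L$, and all $f_j$. Then the closed-loop solution exists as long as the plan does, and*

$$\|q\ominus\bar q\|\le C\epsilon,\qquad \|\dot q\|\le C\,\frac{b+\|L\|}{\epsilon},\qquad \|u\|\le C\,\frac{(b+\|L\|)^2}{\epsilon^3}.\tag{11}$$

**Rationale of proof:** The posture drifts by $O(\kappa\epsilon^2)$ per sampling period, and loops of size $\epsilon$ can undo a displacement of size $\epsilon^2$. See Appendix A.3. ∎

### 4.3 Bounds Valid for Every Controller

**Proposition 4 (Momentum and speed near a plan).** *Let $\bar q$ be a plan on a compact interval $I$, along which the Jacobian of $(\gamma_1,\gamma_2)$ has full row rank. Fix a smooth row vector $\alpha(q)$ and a smooth function $\varphi(t)$. There are $\epsilon_1,C>0$ such that every admissible motion on $I$ with no switching, $\|q\ominus\bar q\|\le\epsilon\le\epsilon_1$, and $\|u\|\le U$ satisfies*

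$$\Big|\int_I\varphi\,\big(\alpha(q)\dot q-\alpha(\bar q)\dot{\bar q}\big)\,dt\Big|\le C\epsilon(1+S),\qquad S^2\le C(1+\epsilon U),\tag{12}$$

*where $S=\sup_I\|\dot q\|$.*

**Rationale of proof:** A motion confined near the plan can carry extra mean momentum only by moving fast. A fast confined motion must reverse often, which takes torque. See Appendix A.4. ∎

### 4.4 Main Theorems

**Theorem 1 (Exponential GPT with admissible contact forces).** *Consider a plan on $[0,\infty)$ satisfying the following conditions.*

- *(B1) It lies in a compact set of regular postures, and $\dot{\bar q},\ddot{\bar q}$ are bounded.*
- *(B2) For some $\delta_0>0$, the ball of radius $\delta_0$ about $\bar f(t)$ lies in $K$ for all $t$.*
- *(B3) It starts inside an FA domain, and its initial support foot later leaves the ground.*

*Let $\|f_j^0\|\le\lambda_j\delta_0/2$, take $\kappa$ and $\epsilon\le\epsilon_0$ from Proposition 3, and let $b$ be sufficiently large. Then every initial state close enough to that of the plan, with the support foot flat and at rest, produces an admissible motion on $[0,\infty)$ with the planned contact schedule.*

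*Along this motion, $\tilde\eta$ converges to zero exponentially, the feet coincide with the plan after a finite time, and $\|q\ominus\bar q\|\le C\epsilon$. The velocities and torques are bounded on $[0,\infty)$ whenever*

$$L_0(t):=\int_0^t\sum_j(\bar p_j-\bar c)\times(\lambda_j\bar f+f_j^0)\,dt'$$

*is bounded.*

**Rationale of proof:** Condition (B2) keeps the forces in $K$, and Proposition 3 keeps the posture regular. See Appendix A.5. ∎

For a plan on $[0,t_f]$, define the optimal tracking error

$$E(U)=\inf\ \max_{0\le t\le t_f}\|q(t)\ominus\bar q(t)\|.$$

The infimum is over all admissible motions with $\|u\|\le U$ and no more switching instants than the plan. Their initial states, footholds, and switching times are free, and they may have impacts.

**Theorem 2 (Trackability criterion and sharp torque law).** *For a plan on $[0,t_f]$ through regular postures, exactly one of the following cases occurs.*

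- *(i) $\bar f(t)\notin K$ for some $t$. Then $\inf_UE(U)>0$.*
- *(ii) $\bar f(t)\in K$ for all $t$, but the plan is not admissible. Then there are $c_1,c_2>0$ such that, for all large $U$,*
$$c_1U^{-1/3}\le E(U)\le c_2U^{-1/3}.$$
*The controller of Section 3 attains the upper bound with $h(q(t))=h(\bar q(t))$ for all $t$.*
- *(iii) The plan is admissible. Then $E(U)=0$ for all large $U$.*

*In particular, $E(U)\to0$ as $U\to\infty$ if and only if $\|(\ddot{\bar c}_x,\ddot{\bar c}_y)\|\le\mu(g+\ddot{\bar c}_z)$ on $[0,t_f]$.*

**Rationale of proof:** An inadmissible plan violates a linear inequality on the rate of change of momentum. If the inequality involves only linear momentum, it integrates to a constraint on $c$ that no torque can remove. In every case, Proposition 4 forces a speed of at least order $1/\epsilon$ and a torque of at least order $1/\epsilon^3$. See Appendix A.6. ∎

## 5 EXTENSION FROM A GIVEN PLAN TO A GIVEN PATH

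This section starts only from a desired horizontal position $r(t)\in\mathbb R^2$ and heading $\psi(t)$, both defined for $t\in\mathbb R$, and constructs the gait.

### 5.1 Three-Domain Stepping Pattern

Fix any $0<\theta_1<\theta_2<1$. The FA, UA, and OA domains will take the fractions $\theta_1$, $\theta_2-\theta_1$, and $1-\theta_2$ of each step. For a small step time $T$, the phase variable is $s=t/T+\theta_1/2$.

**Foot motion.** Choose smooth 2-periodic functions $l_h,l_t\ge0$ that vanish exactly on $[\theta_2-1,\theta_1]$ and $[0,1]$, respectively, modulo 2. Choose a smooth 2-periodic function $\vartheta$ with $\vartheta'=-1$ on $[\theta_2-1,1]$.

Let $q^g(t)$ be a *gliding motion*, meaning a curve of postures whose two soles slide flat on the ground with poses $\gamma_i^g(t)$. Composing poses as rigid motions, define

$$\bar\gamma_1(t)=\gamma_1^g\big(t+T\vartheta(s)\big)\,R_{\rm toe}\big(Tl_h(s)\big)\,R_{\rm heel}\big(Tl_t(s)\big).\tag{13}$$

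Define $\bar\gamma_2$ likewise from $\gamma_2^g$, with $s-1$ in place of $s$. Here $R_{\rm toe}$ is the foot-frame rotation about the toe edge that raises the heel, and $R_{\rm heel}$ is the rotation about the heel edge that raises the toe.

In units of the sole length, the heel height is $\sin(Tl_h)$ and the toe height is

$$\sin(Tl_t)\cos(Tl_h)+(1-\cos(Tl_t))\sin(Tl_h).$$

Hence the heel is on the ground exactly when $l_h=0$, and the toe exactly when $l_t=0$. During contact $t+T\vartheta(s)$ is constant, so the contacting edge is at rest. This produces the cycle FA → UA → OA.

If the gliding feet have speed $O(1+V)$ and bounded angular velocities and accelerations, differentiating Eq. (13) gives

$$\|\bar\gamma_i\ominus\gamma_i^g\|\le CT(1+V),\qquad \|\dot{\bar\gamma}_i\|\le C(1+V),\qquad \|\ddot{\bar\gamma}_i\|\le C(1+V)/T.\tag{14}$$

**Load distribution.** The interiors of the contact intervals cover $\mathbb R$. We can therefore choose smooth 2-periodic weights $\lambda_j(s)$, each positive exactly on the interior of its corner's contact interval. The heel force then vanishes at the FA → UA transition, as in [1]. Let $\lambda_j^{\rm av}$ be the mean of $\lambda_j$, and define the mean pressure point

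$$p_{\rm av}(q)=\sum_j\lambda_j^{\rm av}p_j(q).$$

**Corrective moment.** Let $\chi(s)\ge0$ be smooth and 1-periodic, with mean one and support in $(0,\theta_1)$ modulo 1. Let $o_j$ be the corners of the flat support sole relative to its center, and set $\mathcal I=\sum_j(\|o_j\|^2I-o_jo_j^T)$. The internal forces

$$f_j^0=\chi(s)\,(\mathcal I^{-1}\nu)\times o_j\tag{15}$$

on these four corners sum to zero and have moment $\chi\nu$. Their weights are bounded below on the support of $\chi$. Hence there is $\nu_0>0$, independent of $T$, such that $\|\nu\|\le\nu_0$ implies $\|f_j^0\|\le\lambda_j\delta_0/2$.

### 5.2 The Friction Circle

We use the following condition.

- (B4) There is a regular posture $q_0$ with both soles flat, whose CoM and base origin lie vertically above $p_{\rm av}(q_0)$. Its CoM height is $z_0$.

**Theorem 3 (Sharp acceleration threshold).**

*(i) Assume (B4). Let $r,\psi$ be smooth with bounded derivatives of orders one to three, and let $\sup\|\ddot r\|<\mu g$. For every sufficiently small $T$, there is a three-domain plan with $\bar c=(r,z_0)$ and $(\bar x_b,\bar y_b,\bar\psi_b)=(r,\psi)$ to which Theorem 1 applies with bounded torques.*

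*(ii) For any robot, let $Z$ bound the distance from the CoM to the base origin and to the corners. Consider any path $r$ and any admissible motion on $[0,\infty)$ without flight. For all $t\ge\tau>0$, the supremum of the horizontal tracking error, of either the base or the CoM, is at least*

$$\tfrac14\big(\|r(t+\tau)-2r(t)+r(t-\tau)\|-\mu g\tau^2\big)-(1+\mu)Z.$$

*On circles traversed at speed $V$ with a fixed centripetal acceleration above $\mu g$, the error therefore grows at least in proportion to $V^2$ as $V\to\infty$.*

**Rationale of proof:** We move $q_0$ rigidly along the path and apply Eq. (13). Up to a small remainder, which Eq. (15) cancels, the resulting moment is the derivative of a bounded function. See Appendix A.7. ∎

Part (i) also covers a robot that starts by stepping in place at an arbitrary point $r_0$. Replace $r$ by $r+\beta(t/t_*)(r_0-r)$, where the smooth cutoff $\beta$ decreases from 1 to 0 on $[1/2,1]$. This raises the acceleration bound by only $O(1/t_*)$. The heading is treated in the same way.

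### 5.3 Walking without Arms

A twelve-joint biped has no regular postures, but it can lean. Suppose the robot has two six-joint legs, and let $q_{up}$ denote its other joint angles, if any. Set $h'=(c,q_{up},\gamma_1,\gamma_2)$, so that the corresponding matrix $D'$ is square.

- (B5) For some $0<a_0<\mu g$, there is a smooth family of postures $q^*(a)$, indexed by $a\in\mathbb R^2$ with $\|a\|\le a_0$. At each of them both soles are flat, $c=z_0e_z$, $p_{\rm av}=-(z_0/g)(a,0)$, and $D'$ is invertible.

With $R_\psi$ the rotation about the vertical axis, define $q^\circ(a,\psi)=R_\psi\, q^*(R_\psi^{-1}a)$. Let $q^g(t)$ be $q^\circ(\ddot r(t),\psi(t))$ translated by $r(t)$.

We apply Eqs. (5)–(7) with $h'$ in place of $h$, so that $P=0$ and there is no posture loop. The references for $c$ and $q_{up}$ are their values along $q^g$, and the feet follow Eqs. (13) and (4). In Eq. (15) we use the feedback

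$$\nu=-\phi-2L,\qquad \phi:=A(q^g)(q\ominus q^g).\tag{16}$$

**Theorem 4 (Tracking by leaning).** *Under (B5) there are $\epsilon_2,C>0$ such that the following holds for every $V\ge0$ and $0<\epsilon\le\epsilon_2$. Let $r,\psi$ be smooth, with*

$$\|\dot r\|\le V,\qquad\|\ddot r\|\le a_0,\qquad\|r^{(3)}\|+|\dot\psi|\le\epsilon,\qquad\|r^{(4)}\|+|\ddot\psi|\le1,$$

*and let $T=\epsilon/(1+V)^2$. From a nonempty open set of FA initial states, the closed loop is an admissible three-domain motion, $c-(r,z_0)$ converges to zero exponentially, and*

$$\|q\ominus q^g\|\le C\epsilon,\qquad \|\dot q\|\le C(1+V),\qquad \|u\|\le C(1+V)^3/\epsilon.$$

*Consequently, every $C^2$ path of bounded speed with $\|\ddot r\|\le a_0$ is tracked by some admissible motion, with a position-error bound that is independent of the path and its speed.*

**Rationale of proof:** After the stepping oscillation is subtracted, $(\phi,L)$ is a stable double integrator with a small perturbation. See Appendix A.8. ∎

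## 6 EXAMPLE: A LONG UNDERACTUATED PHASE

This section quantifies the limitation on the UA duration raised in [1]. Let $q_0$ be a regular posture supported on one toe edge, with the CoM outside the vertical plane through that edge. Let $U^*(\epsilon,\delta)$ be the infimum of the peak torque over admissible motions that stay on this edge for a time $\delta$, without switching and within distance $\epsilon$ of $q_0$.

**Corollary 1 (Cost of underactuation).** *There are $c_1,c_2>0$ such that, for all $\delta\ge1$ and all sufficiently small $\epsilon$,*

$$c_1\,\delta^2/\epsilon^3\le U^*(\epsilon,\delta)\le c_2\,\delta^2/\epsilon^3.$$

**Rationale of proof:** Gravity makes the momentum about the toe edge grow linearly in time. Propositions 3 and 4 convert this growth into matching torque bounds. See Appendix A.9. ∎

Thus, when $U\epsilon^3$ is large, the longest sustainable phase has order $\sqrt{U\epsilon^3}$.

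## 7 Discussion

The friction cone and the ZMP condition are usually treated as constraints of the same kind. Theorem 2 separates them for plans through regular postures. A friction violation causes an error that no actuator can remove. A violation of the moment constraints, including the ZMP condition, can be absorbed within an arbitrarily small joint range, at a torque that grows as the inverse cube of that range. A single flywheel with bounded angle misses this effect because it has no Lie brackets.

The results have four limitations.

1. The torque laws are asymptotic, and their constants are not estimated. The joint loops of Section 3 and the short steps of Section 5 may be too fast for a given machine. No simulation or experiment is reported.
2. The feet land with zero velocity, which is the limiting case of the touchdown condition in [1]. The constructed motions are therefore independent of the impact law, but robustness to model errors or uneven ground is not established.
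3. Proposition 1 does not say that every plan avoids the nonregular postures. Conditions (B1), (B4), and (B5) must be checked for the robot at hand.
4. Assumption (A3) excludes the gait with inactive ankle motors studied in [1].

## 8 CONCLUSION

For finite-horizon plans through regular postures, friction alone decides whether a full-order biped with sufficient torque can track them to arbitrary accuracy. Any other dynamic infeasibility costs a posture error of exact order $U^{-1/3}$ under a large torque limit, with no global-position error. Under a friction margin, the same controller gives local exponential GPT. With one balanced regular posture, three-domain gaits exist along all smooth paths with bounded derivatives that stay uniformly inside the friction circle. Leaning gives the corresponding CoM result without arms when the acceleration and heading vary slowly.

## Appendix A: Proofs of the Propositions, Theorems, and Corollary

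### A.1 Proof of Proposition 1

Let $\pi$ collect the masses, first moments, and rotational inertias of the links in their link frames. The matrix $mD$ is polynomial in $\pi$ and analytic in $q$. The same holds for $\Delta=\det(m^2DD^T)$ and for the fields $\Delta X_i$.

Form the matrix whose columns are the fields $\Delta X_i$ and their pairwise brackets. Let $F(\pi,q)$ be $\Delta$ times the sum of the squares of its minors of order $n-12$. Where $\Delta\ne0$, all these columns lie in $\ker J_h$, which has dimension $n-12$. Hence, for $m\neq0$, regularity is equivalent to $F\ne0$.

It suffices to find one $\pi$, not necessarily physical, with $F(\pi,q_0)\neq0$. The exceptional parameters are then the zeros of a nonzero polynomial. For any other parameter, $F(\pi,\cdot)$ is a nonzero analytic function on the connected manifold of configurations with pitch different from $\pm90^\circ$. Its zero set is therefore closed and has measure zero.

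Let the base link be a unit point mass located, at $q_0$, one unit above the base origin. Give the last link of each arm zero mass and identity rotational inertia, and set all other parameters to zero. With $\Omega_b,\Omega_1,\Omega_2$ the angular velocities of the base and the two hands,

$$L=\Omega_1+\Omega_2,\qquad\text{and at }q_0,\quad \dot c=\dot p_b+\Omega_b\times e_z,$$

where $p_b$ is the base position.

The map $(\dot p_b,\Omega_b)\mapsto\dot\eta$ is then bijective at $q_0$. The leg joints set the foot velocities without affecting $\eta$, and the arm joints set $L$ without affecting $h$. Thus $D$ has full row rank.

For $a\in\mathbb R^3$, let $Y_a$ be the field near $q_0$ that moves only the six selected arm joints and produces $\Omega_1=a$, $\Omega_2=-a$. It lies in $\ker D$. The map from $q$ to the two hand orientations sends $Y_a$ to a right-invariant field on $SO(3)^2$. Therefore $[Y_a,Y_{a'}]$ gives both hands the angular velocity $-a\times a'$, and

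$$A[Y_a,Y_{a'}]=-2\,a\times a'.$$

These values span $\mathbb R^3$. Since $\ker D$ has codimension three in $\ker J_h$, and each $Y_a$ is a smooth combination of the $X_i$, Eq. (3) follows. ∎

### A.2 Proof of Proposition 2

Consider the solution of $\ddot q=\ddot q_{\rm cmd}$. Since $DH=I$ and $DP=0$, it satisfies $\frac d{dt}(D\dot q)=(v,v_L)$. Together with the matched initial data of the feet, this gives Eq. (9). The solution therefore respects the contact constraints, and its velocity is continuous.

By Eq. (5), the solution satisfies Eq. (2), and hence the unactuated rows of Eq. (1). The remaining rows are Eq. (7).

For a given contact set, the state and the torque determine the acceleration. Indeed, the difference $a$ of two possible accelerations satisfies $J_ja=0$ for $j\in\mathcal C$, and then Eq. (1) gives $a^TMa=0$. The solution is thus the closed-loop motion, and it is admissible when all $f_j\in K$.

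Finally, let $\tilde w=P(\dot q-w)$. Since $PH=0$, Eq. (6) gives $P\dot{\tilde w}=-\tilde w$. The matrix $P$ is an orthogonal projection, so $\frac d{dt}\|\tilde w\|^2=-2\|\tilde w\|^2$. Equation (10) follows from $w(0)=0$ and $\dot q=HD\dot q+P\dot q$. ∎

### A.3 Proof of Proposition 3

Fix a compact neighborhood of $\mathcal K$ consisting of regular postures. On it, $H$, $P$, and their derivatives are bounded, and the rank conditions hold uniformly. Until $\kappa$ is chosen, all constants are independent of $\kappa$, $\epsilon$, $b$, and $k$.

We prove by induction that

$$\|q(t_k)\ominus\bar q(t_k)\|\le\epsilon^2.\tag{17}$$

Assume Eq. (17) at step $k$. Work in the chart $x=q\ominus q(t_k)$, and let $x^*=\bar q(t_k)\ominus q(t_k)$.

**Size of the moves.** Taylor expansion of $h$ and the hypothesis on $y$ give $\|J_hx^*\|\le\kappa\epsilon^2+C\epsilon^4$. Hence the projection $x^\parallel$ of $x^*$ onto $\ker J_h$ satisfies

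$$\|x^*-x^\parallel\|\le C(\kappa\epsilon^2+\epsilon^4).$$

The coefficients $\sigma_i,\sigma_{ij}$ are $O(\epsilon^2)$, so every $d_l$ is $O(\epsilon)$.

**Confinement.** On $[t_k,t_{k+1}]$ we have $\|L\|\le\|L(t_k)\|+b\tau_k\le b_k$. The terms of Eq. (10) other than $Pw$ therefore have integrated norm at most $Cb_k\tau_k=C\kappa\epsilon^2$. The term $Pw$ has integrated norm at most $C\epsilon$. The plan moves by at most $b\tau_k\le\kappa\epsilon^2$.

For small $\epsilon_0$, the solution consequently stays in the chosen neighborhood, with bounded velocity, throughout the interval. It satisfies $\|q\ominus\bar q\|\le C\epsilon$ there.

**Endpoint.** First consider $\dot q=Pw$ alone. By Eq. (8), this equation performs the listed moves in order. A single move of type (i) adds $\sigma_iX_i(0)+O(\epsilon^4)$ to $x$. By second-order Taylor expansion of the flows, a block of type (ii) adds

$$dd'[X_i,X_j](0)+O(\epsilon^3)=\sigma_{ij}[X_i,X_j](0)+O(\epsilon^3).$$

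Here we used that each single move or block starts within $O(\epsilon^2)$ of $x=0$. The endpoint is thus $x^\parallel+O(\epsilon^3)$.

The Lipschitz constant of the field $Pw$ has time integral $O(\epsilon)$. By Gronwall's inequality, restoring the other terms of Eq. (10) changes the endpoint by at most $C\kappa\epsilon^2$. Adding all the errors gives

$$\|q(t_{k+1})\ominus\bar q(t_{k+1})\|\le C_1(\kappa+\epsilon)\epsilon^2.$$

Choosing $\kappa,\epsilon_0\le1/(2C_1)$ closes the induction. Since $\|L(t)\|\le\|L(0)\|+bt$, the sampling instants do not accumulate.

**Speed and torque.** With $\kappa$ now fixed, Eq. (8) gives

$$\|w\|\le C\epsilon/\tau_k\le Cb_k/\epsilon,\qquad \|\dot w\|\le C\epsilon/\tau_k^2\le Cb_k^2/\epsilon^3.$$

Equation (10) then gives $\|\dot q\|\le Cb_k/\epsilon$. We also have $\|\dot D\|,\|\dot P\|\le C\|\dot q\|$ and $\|N\|\le C(1+\|\dot q\|^2)$. Equations (6) and (7) therefore give $\|u\|\le Cb_k^2/\epsilon^3$. Finally, $b_k\le2b+\|L(t)\|$ on the interval, which yields Eq. (11). ∎

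### A.4 Proof of Proposition 4

Let $x=q\ominus\bar q$. For small $\epsilon$, smoothness of the logarithm gives

$$\dot x=\dot q-\dot{\bar q}+O(\epsilon(1+S)),\qquad \|\ddot x\|\le C(1+S^2+\|\ddot q\|).$$

Hence

$$\alpha(q)\dot q-\alpha(\bar q)\dot{\bar q}=\alpha(\bar q)\dot x+O(\epsilon(1+S)).$$

Integration by parts shows that $\int_I\varphi\,\alpha(\bar q)\dot x\,dt=O(\epsilon)$. This proves the first inequality.

For the second, let $J$ stack the Jacobians of the corners in contact. The map from the pose of a rigid body to any fixed set of its points has constant rank. Since $(\gamma_1,\gamma_2)$ is a submersion near the plan, $J$ has constant rank there. There are finitely many contact sets, so the nonzero singular values of $J$ are uniformly bounded below.

Write $\ddot q=a_1+a_2$ with $a_1\perp\ker J$ and $a_2\in\ker J$. The constraint $J\ddot q=-\dot J\dot q$ gives $\|a_1\|\le CS^2$. Multiplying Eq. (1) by $a_2^T$ removes the contact forces:

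$$a_2^TMa_2=a_2^T(Bu-N-Ma_1).$$

It follows that $\|\ddot x\|\le\Lambda:=C(1+U+S^2)$ almost everywhere.

For $0<\tau\le|I|/2$, Taylor's formula gives $\|\dot x\|\le2\epsilon/\tau+\tau\Lambda/2$ on $I$. Taking $\tau=\min\{|I|/2,\sqrt{\epsilon/\Lambda}\}$ yields

$$\|\dot x\|\le4\epsilon/|I|+3\sqrt{\epsilon\Lambda}.$$

Thus $S^2\le C\big(1+\epsilon(1+U+S^2)\big)$. For small $\epsilon_1$, the term $C\epsilon S^2$ can be absorbed on the left. ∎

### A.5 Proof of Theorem 1

The linear equation in Eq. (9) is exponentially stable. As the initial error tends to zero, the function $y$ defined by Eqs. (4) and (9) therefore tends to $h(\bar q)$ in $C^2$, uniformly on $[0,\infty)$.

For a small enough initial error, we thus have

$$\|q(0)\ominus\bar q(0)\|\le\epsilon^2,\qquad \|y\ominus h(\bar q)\|\le\kappa\epsilon^2,\qquad \|f-\bar f\|\le\delta_0/2.$$

By (B1), one constant $b$ bounds all the quantities listed in Proposition 3. That proposition gives global existence and the posture bound.

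Each $f_j$ equals $\lambda_j$ times a vector within $\delta_0$ of $\bar f$, so $f_j\in K$ by (B2). Proposition 2 gives admissibility and the convergence statements.

The difference $\dot L-\dot L_0$ is bounded, and it decays exponentially once the feet have joined the plan. Hence $L-L_0$ is bounded, and Eq. (11) gives the last assertion. ∎

### A.6 Proof of Theorem 2

An admissible plan has $\bar f\in K$ by Eq. (2) and continuity, so the three cases are exclusive and exhaustive. Any forces in $K$ that sum to $\bar f$ satisfy

$$\|f_j\|\le\sqrt{1+\mu^2}\,\bar f_z.\tag{18}$$

An admissible plan therefore has bounded torques, which proves (iii).

**Upper bound in (ii).** Start at the state of the plan, with $f_j^0=0$ and equal weights on the contact set. Then $y=h(\bar q)$ and $f_j=\lambda_j\bar f\in K$. The momentum $L$ is bounded on $[0,t_f]$ independently of $\epsilon$. Propositions 2 and 3 give an admissible motion with the planned schedule, error at most $C\epsilon$, and torque at most $C\epsilon^{-3}$. Take $\epsilon=(C/U)^{1/3}$.

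**A separating inequality.** For a rigid velocity field $\xi(p)=\xi_0+\Omega\times p$, define

$$\alpha(q)\dot q=\xi_0\cdot m\dot c+\Omega\cdot(L+c\times m\dot c),\qquad G(q)=mg\,e_z\cdot\xi(c),$$

and let $W_\xi[q]=\frac d{dt}(\alpha(q)\dot q)+G(q)$. Equation (2) is equivalent to

$$W_\xi[q]=\sum_{j\in\mathcal C}\xi(p_j)\cdot f_j\quad\text{for all }\xi.\tag{19}$$

The wrenches generated by forces $f_j\in K$ at the planned contact points form a convex cone. This cone is closed by the bound in Eq. (18).

Suppose the wrench demanded by the plan lies in this cone at every non-switching time. The least-norm forces that generate it are bounded by Eq. (18). They are measurable in $t$, being pointwise limits of the continuous minimizers of the quadratically penalized problems. The plan is then admissible.

In cases (i) and (ii), the demanded wrench therefore leaves the cone at some non-switching time $t^*$. With $K^*$ the dual cone of $K$, separation gives a field $\xi$ such that

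$$\xi(\bar p_j)\in K^*\quad(j\in\mathcal C),\qquad W_\xi[\bar q](t^*)<0.$$

In case (i), we choose a non-switching $t^*$ with $\bar f(t^*)\notin K$ and take $\Omega=0$. Adding a small positive multiple of $e_z$ to $\xi_0$ puts each $\xi(\bar p_j)$ in the interior of $K^*$ and preserves the strict inequality.

Suppose the plan has $k$ switching instants. Choose $k+1$ disjoint compact intervals near $t^*$, inside the same domain, on which $W_\xi[\bar q]\le-w_0<0$. On each, fix a smooth nonnegative bump $\varphi$ of unit integral supported in its interior.

Let $q$ be a competing motion with a sufficiently small error $\epsilon$. It has no switching on at least one of these intervals, say $I$. On $I$, its contact set is contained in that of the plan, because the other corners are a positive distance above the ground. Its contact points also satisfy $\xi(p_j)\in K^*$. Equation (19) gives $W_\xi[q]\ge0$ on $I$, and integration by parts yields

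$$w_0\le-\int_I\dot\varphi\,\big(\alpha(q)\dot q-\alpha(\bar q)\dot{\bar q}\big)\,dt+\int_I\varphi\,\big(G(q)-G(\bar q)\big)\,dt.\tag{20}$$

**Lower bound in (i).** Here $\alpha(q)\dot q=m\,\xi_0\cdot\dot c$. A second integration by parts in Eq. (20) gives $w_0\le C\epsilon$, whatever the torque.

**Lower bound in (ii).** Equations (20) and (12) give $w_0\le C\epsilon(1+S)$. Hence $S\ge1/(C\epsilon)$ for small $\epsilon$, and the second inequality of Eq. (12) gives $U\ge1/(C\epsilon^3)$. Every competitor therefore has an error that either exceeds a fixed positive constant or is at least $(CU)^{-1/3}$. ∎

### A.7 Proof of Theorem 3

**Part (i).** Place $q_0$ so that its CoM is $z_0e_z$ and its yaw is zero. Let $\Gamma(t)\in SE(2)$ have translation $r(t)$ and angle $\psi(t)$. Take $q^g=\Gamma q_0$, and define $\bar\gamma_i$ by Eq. (13).

Since $h$ is a submersion at $q_0$, it has a smooth local right inverse $\mathcal S$ with $\mathcal S(h(q_0))=q_0$. By Eq. (14), for small $T$ we may define

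$$\bar q=\Gamma\,\mathcal S\big(\eta(q_0),\Gamma^{-1}\bar\gamma_1,\Gamma^{-1}\bar\gamma_2\big).$$

The map $h$ is equivariant under $SE(2)$, so this plan has the required outputs. It stays within $O(T)$ of $q^g$ and has bounded first and second derivatives, which gives (B1). Condition (B2) follows from $\sup\|\ddot r\|<\mu g$, with $\delta_0$ independent of $T$. Condition (B3) holds because $s=\theta_1/2$ at $t=0$.

It remains to bound $L_0$. Let $\varrho_j=p_j(q^g)-c(q^g)$. With the internal forces of Eq. (15), evaluated along the plan,

$$\dot L_0=\sum_j\lambda_j\,\varrho_j\times\bar f+\chi\nu+O(T).$$

By (B4), $\sum_j\lambda_j^{\rm av}\varrho_j\times\bar f=-mz_0\,e_z\times\ddot{\bar c}$. Let $\Lambda_j$ be a periodic primitive of $\lambda_j-\lambda_j^{\rm av}$, and set

$$\tilde L=L_0+mz_0\,e_z\times\dot{\bar c}-T\sum_j\Lambda_j(s)\,\varrho_j\times\bar f.$$

Since $\dot\varrho_j$ and $\dot{\bar f}$ are bounded,

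$$\dot{\tilde L}=\chi\nu+d(t),\qquad \|d\|\le CT,$$

where $d$ does not depend on $\nu$.

On each step, take $\nu$ to be minus the mean of $d$ over that step. Then $\|\nu\|\le CT\le\nu_0$ for small $T$, and $\tilde L$ has zero increment over every complete step. Hence $\tilde L$ and $L_0$ are bounded.

**Part (ii).** Along an admissible motion, $\ddot c+ge_z$ is a $K$-valued measure, with the impulses included. Integrating it against the function $t'\mapsto\max\{\tau-|t'-t|,0\}$ gives

$$c(t+\tau)-2c(t)+c(t-\tau)+g\tau^2e_z\in K.$$

Without flight, $|c_z|\le Z$. The horizontal second difference of $c$ therefore has norm at most $\mu(g\tau^2+4Z)$. It differs from the second difference of $r$ by at most four times the supremum of the CoM error. Since the base is within $Z$ of the CoM, the stated bound follows.

For a circle with centripetal acceleration $a>\mu g$, take $\tau=\theta V/a$. The expression in parentheses in the bound becomes

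$$\frac{V^2}{a}\Big(2(1-\cos\theta)-\frac{\mu g}{a}\theta^2\Big).$$

For a small fixed $\theta$, this is a positive multiple of $V^2$. ∎

### A.8 Proof of Theorem 4

All constants below are independent of $V$, $\epsilon$, and the path.

**Coordinates.** Let $\zeta=(\ddot r,\psi)$. It ranges over a compact set, with $\psi$ taken modulo $2\pi$, and $\|\dot\zeta\|\le\epsilon$. Let $\hat q$ be $q$ translated by $-r(t)$, and define

$$\varsigma=h'(q)\ominus h'(q^g)=h'(\hat q)\ominus h'(q^\circ(\zeta)).$$

The derivative of $\hat q\mapsto(\varsigma,\phi)$ at $q^\circ(\zeta)$ is the invertible matrix $D'$. By the inverse function theorem and compactness, $\hat q=Q(\zeta,\varsigma,\phi)$ for a smooth map $Q$, defined for $(\varsigma,\phi)$ in a ball of fixed radius.

Angular momentum about the CoM is unchanged by time-dependent translations, so $L=A(\hat q)\dot{\hat q}$. Moreover, $A\,\partial_\phi Q=I$ at $(\varsigma,\phi)=0$. After shrinking the ball, we can solve for $\dot\phi$:

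$$\dot\phi=F_0L+F_1\dot\varsigma+F_2\dot\zeta,\qquad F_0=I+O(\|\varsigma\|+\|\phi\|),\tag{21}$$

where the $F_i$ are smooth functions of $(\zeta,\varsigma,\phi)$.

**Initial states.** Write $z=(\phi,L)$. For small $\epsilon_2$, there is a state whose outputs and output velocities equal their references at $t=0$, with $z=0$. Take a neighborhood of this state among the FA states. By Eqs. (4), (9), and (14), it can be chosen so small that $\|z(0)\|\le\epsilon$ and, for as long as the solution exists,

$$\|\varsigma\|\le CT(1+V),\quad \|\dot\varsigma\|\le C(1+V),\quad \|v\|\le C(1+V)/T,\quad \|f-\bar f\|\le T.$$

Here $\bar f=m(\ddot r,g)$.

**Momentum equation.** Let $\varrho_j(\zeta)=p_j(q^\circ)-c(q^\circ)$. By (B5), the vector $\sum_j\lambda_j^{\rm av}\varrho_j=-(z_0/g)(\ddot r,g)$ is parallel to $\bar f$. Therefore

$$\dot L=\chi\nu+\sum_j(\lambda_j-\lambda_j^{\rm av})\,\varrho_j\times\bar f+O(T(1+V)).\tag{22}$$

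**Averaging.** Choose $\rho\in(0,1]$ so small that $\|z\|\le\rho$ keeps $(\varsigma,\phi)$ inside the chart and gives $\|\nu\|\le\nu_0$. While $\|z\|\le\rho$, Eqs. (21) and (22) give $\|\dot z\|\le C(1+V)$. It follows that $\|\dot F_1\|,\|\dot\nu\|\le C(1+V)$.

Let $\Xi$ be a periodic primitive of $\chi-1$, let $\Lambda_j$ be as in Appendix A.7, and set

$$\tilde z=\Big(\phi-F_1\varsigma,\ \ L-T\Xi(s)\nu-T\sum_j\Lambda_j(s)\,\varrho_j\times\bar f\Big).$$

Since $T(1+V)^2=\epsilon$, we have $\|\tilde z-z\|\le C\epsilon$.

When $\tilde z$ is differentiated, the term $F_1\dot\varsigma$ in Eq. (21) and the oscillating terms in Eq. (22) cancel. The new terms $\dot F_1\varsigma$, $T\Xi\dot\nu$, and $T\Lambda_j\frac d{dt}(\varrho_j\times\bar f)$ are all $O(\epsilon)$. With Eq. (16), we obtain

$$\dot{\tilde z}=A_0\tilde z+O(\|\tilde z\|^2+\epsilon),\qquad A_0=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}.$$

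The matrix $A_0$ is Hurwitz. Let $\Pi$ solve $\Pi A_0+A_0^T\Pi=-I$. Then

$$\frac d{dt}(\tilde z^T\Pi\tilde z)\le-\|\tilde z\|^2+C_2\|\tilde z\|(\|\tilde z\|^2+\epsilon),$$

which is negative when $4C_2\epsilon\le\|\tilde z\|\le1/(4C_2)$.

For small $\epsilon_2$, it follows that $\|z\|\le C\epsilon<\rho$ for as long as $\|z\|\le\rho$. The solution therefore exists for all time and satisfies $\|q\ominus q^g\|\le C\epsilon$.

**Admissibility and bounds.** Since $a_0<\mu g$, the force $\bar f$ has a fixed friction margin $\delta_0$. We have $\|f-\bar f\|\le\delta_0/2$ for small $\epsilon_2$, and $\|\nu\|\le\nu_0$. Hence all contact forces lie in $K$, and the argument of Appendix A.2 gives admissibility and exponential convergence of the CoM error. The speed bound follows from $\dot q=D'^{-1}(\dot y,L)$, where $y=h'(q)$. Equations (6) and (7) then give

$$\|u\|\le C\big((1+V)/T+(1+V)^2\big)\le C(1+V)^3/\epsilon.$$

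**General paths.** Let $r$ have bounded speed and $\|\ddot r\|\le a_0$. Convolve it with a fixed smooth even probability kernel, rescaled to have support $[-\Theta,\Theta]$. The result $r_\Theta$ obeys the same speed and acceleration bounds, and

$$\|r_\Theta-r\|\le a_0\Theta^2/2,\qquad \|r_\Theta^{(3)}\|\le C/\Theta,\qquad \|r_\Theta^{(4)}\|\le C/\Theta^2.$$

One value of $\Theta$ makes the first part of the theorem applicable to every such $r_\Theta$, with $\epsilon=\epsilon_2$ and constant heading. This proves the last assertion. ∎

### A.9 Proof of Corollary 1

For the upper bound, apply Propositions 2 and 3 to the constant plan $q_0$, starting at rest and replacing $\epsilon$ by $\epsilon/C$. The contact forces are vertical, $b$ is a constant, and $\|L\|\le C\delta$. Equation (11) gives $\|u\|\le C\delta^2/\epsilon^3$.

For the lower bound, let $\xi$ be the unit rotation about the toe edge, and use the notation of Appendix A.6. Since $\xi(p_j)=0$ at both contact points, Eq. (19) gives

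$$\frac d{dt}(\alpha(q)\dot q)=-G(q).$$

The CoM of $q_0$ lies outside the vertical plane through the edge. Near $q_0$, therefore, $G$ has constant sign and $|G|\ge G_0>0$. According to its sign at time $\delta/2$, the quantity $\alpha(q)\dot q$ has constant sign and magnitude at least $G_0\delta/4$ on either the first or the last quarter of $[0,\delta]$.

Apply Proposition 4 with $\varphi=1$ on a subinterval of that quarter of length $1/4$. Its constants do not depend on the location of the subinterval, because the plan is constant. We obtain

$$G_0\delta/16\le C\epsilon(1+S).$$

For small $\epsilon$, this gives $S\ge\delta/(C\epsilon)$. The second inequality of Eq. (12) then gives $U\ge\delta^2/(C\epsilon^3)$. ∎
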